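\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\CI}{\mathcal{C}_{\mathrm{I}}}
\newcommand{\CO}{\mathcal{C}_{\mathrm{O}}}
\newcommand{\CT}{\tilde{\mathcal{C}}_{\mathrm{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\co}{\overline{\mathrm{co}}}

\begin{document}

\title{A Short Proof of a Capacity Outer Bound for Discrete Memoryless Two-Way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng, Alajaji, and Linder bounded the capacity region of a discrete memoryless two-way channel (DM-TWC) with finite alphabets by translating Shannon's inner bound by $(\alpha^*,2\beta^*)$, where $\alpha^*$ and $\beta^*$ measure the asymmetry of the channel. In this paper, a shorter proof of their theorem is given. It starts from Shannon's outer bound, as theirs does, and consists of three inequalities and one planar observation. The step that it removes is the source of the factor $2$, so the theorem is obtained with the translation $(\alpha^*,\beta^*)$ as well. Two examples show that neither coefficient of this translation can be lowered in a bound valid for all finite alphabets.
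\end{abstract}

\section{Introduction}
In the two-way channel of Shannon \cite{shannon}, two terminals transmit simultaneously, and each may adapt its inputs to what it has received. Adaptation can correlate the two inputs. Accordingly, Shannon's inner bound uses independent inputs, while his outer bound allows arbitrary ones. Dueck \cite{dueck} showed that the inner bound can be exceeded, and the bounds were later refined in \cite{han,zhang,hekstra}.

A second line of work asks when independent inputs suffice. Symmetry conditions under which Shannon's bounds agree appear in \cite{shannon,chaaban,wsal}. Weng, Alajaji, and Linder \cite{wal} made one of these results, \cite[Theorem~1]{wsal}, quantitative. They measured the failure of its two hypotheses by numbers $\alpha^*$ and $\beta^*$. Their main result \cite[Theorem~4]{wal} applies to every discrete memoryless two-way channel (DM-TWC) with finite alphabets. It places the capacity region in the convex hull of the inner bound and its translate by $(\alpha^*,2\beta^*)$, intersected with a trivial rectangular bound. We know of no proof other than the original one.

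In this paper, we give a shorter proof, which works for every translation that is at least $(\alpha^*,\beta^*)$ in both coordinates. The choice of independent inputs and the use of concavity are taken from \cite{wsal,wal}. The arguments there pass to a fixed reference symbol of terminal~1 and then leave it again, and in \cite{wal} each move costs $\beta^*$. We instead redraw the input of terminal~1 and compare the old input with the new one directly. We also supply the geometric step that is omitted in \cite{wal}. Separately, we show that the resulting coefficients are the smallest that are valid for all finite alphabets.

Section~II fixes the model and the notation. The whole proof is in Section~III. Section~IV, which the proof does not use, treats the optimality of the coefficients, and Section~V concludes.

\section{Preliminaries}
A DM-TWC is a transition probability $P_{Y_1,Y_2|X_1,X_2}$ that is applied independently at each channel use. Terminal $j\in\{1,2\}$ has a finite input alphabet $\mathcal{X}_j$ and a finite output alphabet $\mathcal{Y}_j$, and $j'$ denotes the other terminal. Logarithms are to base $2$, inequalities between vectors are coordinatewise, and $\co$ denotes the closed convex hull.

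\begin{definition}
In a code of length $n$ and rate pair $R=(R_1,R_2)$, the terminals hold independent uniform messages $M_j\in\{1,\dots,\lceil 2^{nR_j}\rceil\}$. The $i$th input of terminal $j$ is a function of $M_j$ and its first $i-1$ outputs. Its estimate of $M_{j'}$ is a function of $M_j$ and all of its $n$ outputs. The capacity region $\mathcal{C}$ is the closed convex hull of the pairs $R\ge0$ that admit codes with error probability tending to zero as $n\to\infty$.
\end{definition}

\subsection{Capacity Inner and Outer Bounds}
Let $\mathcal{I}(P,W)$ be the mutual information across a one-way channel $W$ with input distribution $P$; it is concave in $P$. For $a\in\mathcal{X}_1$ and $b\in\mathcal{X}_2$, put
\begin{align*}
f_b(P)&\triangleq\mathcal{I}(P,P_{Y_2|X_1,X_2=b}),\\
g_a(Q)&\triangleq\mathcal{I}(Q,P_{Y_1|X_1=a,X_2}).
\end{align*}
To a pair of random inputs $(X_1,X_2)$ we attach the rectangle of all $R\ge0$ such that
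\begin{align}
R_1&\le I(X_1;Y_2|X_2)=\E\, f_{X_2}(P_{X_1|X_2}),\label{eq:r1}\\
R_2&\le I(X_2;Y_1|X_1)=\E\, g_{X_1}(P_{X_2|X_1}).\label{eq:r2}
\end{align}
Inside these expectations, $P_{X_{j'}|X_j}$ stands for the random distribution $P_{X_{j'}|X_j}(\cdot|X_j)$, whose mean is $P_{X_{j'}}$. Let $\CO$ be the union of all the rectangles, and let $\CI$ be the closed convex hull of those attached to independent inputs. The following classical result is also the starting point of \cite{wal}.

\begin{proposition}[Shannon \cite{shannon}]\label{prop:shannon}
Every DM-TWC satisfies $\CI\subseteq\mathcal{C}\subseteq\CO$.
\end{proposition}

The trivial outer bound is $\CT\triangleq[0,I_1^*]\times[0,I_2^*]$, where $I_1^*\triangleq\max_{b,P}f_b(P)$ and $I_2^*\triangleq\max_{a,Q}g_a(Q)$. It contains $\CO$ by \eqref{eq:r1} and \eqref{eq:r2}. Its two sides on the coordinate axes lie in $\CI$, since they are attained with one input held constant.

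\subsection{Measures of Channel Asymmetry}
\begin{definition}[{\cite[Definitions~3 and~4]{wal}}]\label{def:ab}
For a DM-TWC, let
\begin{align*}
\alpha^*&\triangleq\min_{\tilde P}\,\max_{b,P}\,\big[f_b(P)-f_b(\tilde P)\big],\\
\beta^*&\triangleq\max_{a,a',Q}\,\big[g_a(Q)-g_{a'}(Q)\big],
\end{align*}
and let $P^*$ be a distribution on $\mathcal{X}_1$ that attains the minimum.
\end{definition}

Thus replacing the argument of $f$ by $P^*$ loses at most $\alpha^*$, and changing the subscript of $g$ loses at most $\beta^*$.\footnote{In \cite{wal} the differences carry absolute values and $a\ne a'$ is required; neither affects the maxima. The second term of \cite[Eq.~(2)]{wal} is misprinted with $Y_2$. The surrounding text and the proof there use $Y_1$, as we do.}

\section{A Short Proof of the Outer Bound}
The choice $v=(\alpha^*,2\beta^*)$ below gives \cite[Theorem~4]{wal}.

\begin{theorem}\label{thm:main}
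For every DM-TWC and every $v\ge(\alpha^*,\beta^*)$,
\[
\mathcal{C}\subseteq\CO\subseteq\co\big(\CI\cup(\CI+v)\big)\cap\CT .
\]
\end{theorem}

\begin{IEEEproof}
We know that $\mathcal{C}\subseteq\CO\subseteq\CT$. Let $R$ lie in the rectangle of $(X_1,X_2)$, and draw $X_1'\sim P^*$ independently of $(X_1,X_2)$. By \eqref{eq:r1}, \eqref{eq:r2}, and Definition~\ref{def:ab},
\begin{align}
R_1-\alpha^*&\le\E\, f_{X_2}(P^*),\label{eq:a}\\
R_2-\beta^*&\le\E\, g_{X_1'}(P_{X_2|X_1})\le\E\, g_{X_1'}(P_{X_2}),\label{eq:b}
\end{align}
where the last step is Jensen's inequality for each value of $X_1'$. The rightmost terms form the corner of the rectangle of the independent inputs $(X_1',X_2)$. Hence $R-v\in\CI$ if $R-v\ge0$.

Otherwise, the segment from $R$ to $R-v$ leaves $\CT$ through a side on a coordinate axis, and that side lies in $\CI$. In both cases $R'\triangleq R-tv\in\CI$ for some $t\in[0,1]$, and $R=(1-t)R'+t(R'+v)$.
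\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:a} is the same as in \cite[Lemma~1]{wal}, while \eqref{eq:b} replaces the six-step chain used there for $R_2$. The second paragraph of the proof is the step omitted in \cite{wal}. Some such step is needed because the convex hull need not be closed under decreasing a coordinate. Indeed, since $\CI$ is convex and compact,
\begin{equation}
\co\big(\CI\cup(\CI+v)\big)=\bigcup_{0\le t\le1}(\CI+tv).\label{eq:hull}
\end{equation}
If $v_1,v_2>0$, this set contains $(I_1^*+v_1,v_2)$ but not $(I_1^*+v_1,0)$.
\end{remark}

\begin{remark}
Suppose that $I_1^*,I_2^*>0$ and take $v=(\alpha^*,\beta^*)$. The proof gives $|R_j-R_j'|\le\epsilon I_j^*$ for $j=1,2$, where $\epsilon=\max(\alpha^*/I_1^*,\beta^*/I_2^*)$. So the capacity approximation that follows \cite[Definition~5]{wal} also holds with $\beta^*$ in place of $2\beta^*$.
\end{remark}

\section{Optimality of the Coefficients}
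We now show that the coefficients of $\alpha^*$ and $\beta^*$ cannot be reduced, even if only $\mathcal{C}$ rather than $\CO$ is to be bounded. For this we need channels on which adaptation realizes the gain promised by correlated inputs. The next lemma builds them using an idea of Dueck \cite{dueck}: the terminals observe correlated noise and then transmit it.

\begin{lemma}\label{lem:mask}
Suppose that a DM-TWC has a joint input distribution $\pi$ under which, for $j=1,2$, the output $Y_j$ equals a function $\phi_j(X_1,X_2)$, is uniform on $\Z_m$, and is independent of $X_j$. Then there is a DM-TWC with the same $\CI$, $\alpha^*$, and $\beta^*$ whose capacity region contains $(\log m,\log m)$.
\end{lemma}

\begin{IEEEproof}
Give terminal $j$ an additional input $U_j\in\Z_m$. At each use, the new channel draws $N=(N_1,N_2)\sim\pi$ independently of everything else. Terminal $j$ receives $Y_j$ together with the pair
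\[
\big(N_j,\;U_{j'}+\phi_j(N)\bmod m\big).
\]
For any fixed inputs, this pair is independent of $Y_j$. Its distribution is the product of the $j$th marginal of $\pi$ and the uniform distribution, whatever the inputs are. Hence the functions $f$ and $g$ of the new channel are those of the old one, with $U_1$ and $U_2$ ignored. So $\CI$, $\alpha^*$, and $\beta^*$ are unchanged.

Let terminal $j$ send message symbols as $U_{j,1},\dots,U_{j,n-1}$, and let it send $X_{j,i+1}=N_{j,i}$ for $1\le i<n$. Then $Y_{j,i+1}=\phi_j(N_{1,i},N_{2,i})$, so terminal $j$ recovers $U_{j',i}$ by subtraction. In $n$ uses, $n-1$ symbols are delivered without error in each direction.
\end{IEEEproof}

In both examples below, the output alphabets are $\Z_m$, so no rate exceeds $\log m$. The union of the rectangles of independent inputs is compact, and hence its convex hull is already closed. A point of $\CI$ with $R_j=\log m$ is therefore a convex combination of points of that union with $R_j=\log m$. To bound its other coordinate, it suffices to examine independent inputs with $I(X_j;Y_{j'}|X_{j'})=\log m$.

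\begin{example}\label{ex:beta}
Let $\mathcal{X}_1=\Z_3\cup\{s_0,s_1\}$ and $\mathcal{X}_2=\Z_3$. Both terminals receive the same bit
\[
Z=\begin{cases}
0,& X_1\in\{s_0,X_2+1\},\\
1,& X_1\in\{s_1,X_2+2\},\\
\text{a fair coin toss},& X_1=X_2.
\end{cases}
\]
The uniform distribution on $\{s_0,s_1\}$ gives $f_b=1$ for every $b$, so $\alpha^*=0$. Since $Z$ is binary, $\beta^*\le1$. Lemma~\ref{lem:mask} applies with $m=2$ and with $\pi$ uniform on the ordered pairs of distinct elements of $\Z_3$.

Consider independent inputs with $X_1\sim P$ and $I(X_1;Z|X_2)=1$. Every $b$ in the support of $X_2$ satisfies $1=f_b(P)=H(Z|X_2=b)-P(b)$, and so
\[
P(b)=0,\qquad P(s_0)+P(b+1)=\tfrac12 .
\]
If $X_2$ is not constant, its support contains $b$ and $b+1$ for some $b$. The displayed equations for these two symbols give $P(b)=P(b+1)=P(b+2)=0$, and then $Z$ is a function of $X_1$. Thus $I(X_2;Z|X_1)=0$ whether or not $X_2$ is constant. Consequently,
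\begin{equation}
(1,r)\in\CI\ \Longrightarrow\ r=0.\label{eq:ex1}
\end{equation}
\end{example}

\begin{example}\label{ex:alpha}
Let $q$ be a prime. The input $X_1$ is a point of the plane $\Z_q^2$, and $X_2$ is one of its $q^2$ non-vertical lines. The output $Y_1$ is the slope of $X_2$. The output $Y_2$ is the first coordinate of $X_1$ if $X_1$ lies on $X_2$, and is $0$ otherwise. Here $\beta^*=0$ and $\alpha^*\le\log q$. Lemma~\ref{lem:mask} applies with $m=q$ and with $\pi$ uniform on the incident point--line pairs.

Consider independent inputs with $X_1\sim P$ and $I(X_2;Y_1|X_1)=\log q$, so that the slope of $X_2$ is uniform. On each line $\ell$, mark a point of largest probability under $P$, and let $\mu(\ell)$ be the total probability of the other points of $\ell$. The input $X_1$ is off $\ell$, at the marked point, or elsewhere on $\ell$. Given $X_2=\ell$, each of the first two cases determines $Y_2$. Hence
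\[
f_\ell(P)\le H(Y_2|X_2=\ell)\le\log3+\mu(\ell)\log q .
\]
Since $P(\ell\setminus\{p\})\ge\mu(\ell)$ for every $p\in\ell$, we also have
\[
\mu(\ell)^2\le\sum_{p\in\ell}P(p)\,P(\ell\setminus\{p\})
=\sum_{p,p'\in\ell,\;p\ne p'}P(p)P(p').
\]
Two distinct points determine at most one slope, so they both lie on $X_2$ with probability at most $1/q$. Therefore $\E[\mu(X_2)^2]\le1/q$, which gives $\E\,\mu(X_2)\le q^{-1/2}$ and
\[
I(X_1;Y_2|X_2)\le\log3+q^{-1/2}\log q\le3 .
\]
Consequently,
\begin{equation}
(r,\log q)\in\CI\ \Longrightarrow\ r\le3.\label{eq:ex2}
\end{equation}
\end{example}

\begin{theorem}\label{thm:sharp}
Let $c_1,c_2\ge0$ be constants and put $v=(c_1\alpha^*,c_2\beta^*)$. The inclusion $\mathcal{C}\subseteq\co(\CI\cup(\CI+v))\cap\CT$ holds for all DM-TWCs, over all finite alphabets, if and only if $c_1\ge1$ and $c_2\ge1$.
\end{theorem}

\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, apply the inclusion and \eqref{eq:hull} to the channels that Lemma~\ref{lem:mask} builds from the two examples.

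For Example~\ref{ex:beta}, we obtain $(1,1-tc_2\beta^*)\in\CI$ for some $t\in[0,1]$. By \eqref{eq:ex1}, $c_2\ge tc_2\beta^*=1$.

For Example~\ref{ex:alpha}, we obtain $(\log q-tc_1\alpha^*,\log q)\in\CI$ for some $t\in[0,1]$. By \eqref{eq:ex2}, $c_1\log q\ge tc_1\alpha^*\ge\log q-3$. Letting $q\to\infty$ gives $c_1\ge1$.
\end{IEEEproof}

\section{Conclusions}
The outer bound of \cite{wal} follows from Shannon's outer bound by redrawing one input and applying Jensen's inequality once. This argument replaces $2\beta^*$ by $\beta^*$, and the resulting coefficients are the best ones that do not depend on the alphabets. Our example for the coefficient of $\alpha^*$ uses growing alphabets, and we have not determined the best coefficient for fixed alphabet sizes.

\end{document}
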